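# What Mechanisms Make All Counterfactuals Testable

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear causal models, experiments determine every counterfactual. Shpitser and Pearl asked how much of linearity this requires. We answer their question for assumptions that restrict each mechanism to a given family, while allowing any acyclic graph, hidden variables and dependent disturbances. For real variables, take any family of continuous mechanisms that can carry an effect through two successive stages with full-range noise. Its counterfactuals are all testable if and only if one change of scale makes every mechanism linear. Otherwise, two models with the same equations agree on all experiments and give some counterfactual the probabilities 0 and 1. For vector variables and continuous families that can transmit a value injectively with full-range noise, exactly one property of linear systems can be given up: addition need not be commutative. We also give a complete criterion for arbitrary Borel families with known equations. For smooth equations with regular noise, we show that the failure occurs at every positive continuous disturbance density.

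## 1 Introduction

A patient took one dose of a drug and had a certain outcome. What would another dose have done? Experiments reveal the distribution of outcomes under each dose, but they do not directly reveal how two outcomes are paired within one patient. The pairing has to come from knowledge of the process that produces them.

One kind of knowledge is a causal diagram. [Shpitser & Pearl, 2007] gave algorithms for computing counterfactuals from a diagram and the results of all experiments, and called the counterfactuals that can be so computed *testable*. [Correa, Lee, & Bareinboim, 2021] extended the analysis to nested queries and limited experiments. A diagram alone does not answer our patient's question. A second kind of knowledge concerns the form of the mechanisms. If they are linear, every counterfactual is testable, whatever the diagram. Shpitser and Pearl closed by asking which properties of linear systems can be abandoned without losing this guarantee.

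Many sufficient conditions are now known. Monotonicity in a scalar disturbance [Matzkin, 2003] has been generalized to bijective mechanisms under various side conditions [Nasr-Esfahany, Alizadeh, & Shah, 2023], [Braun, Daoud, & Peña, 2026], to triangular maps [Chen & Du, 2025], [Tan, Chen, & Du, 2026], and to optimal transport maps [Ribeiro, Santhirasekaram, & Glocker, 2025]. Negative results exhibit different equations that fit the same data [Nasr-Esfahany & Kiciman, 2023], [Melnychuk, Frauen, & Feuerriegel, 2023]. To our knowledge, none of this work classifies the assumptions that succeed.

The sufficient conditions also differ from linearity in an important respect. They concern the equations between the variables we happen to measure. Scientific knowledge concerns individual mechanisms, and several of these may lie between two measurements. Linearity survives the hiding of a mediator, while additive noise, for example, does not [Cai et al., 2019]. We therefore ask which families of mechanisms offer the whole guarantee of the linear family: every counterfactual is testable, whichever variables are hidden and however the disturbances are related.

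Our answer has four parts.

- For any Borel family with known equations, the guarantee holds exactly when at most one value is *blind*, meaning that it can conceal a difference between two units (Theorems 1 and 3).
- For continuous families on $\mathbb R$ that can carry an effect through two stages with full-range noise, it holds exactly when the family is linear on some scale (Theorem 6).
- For continuous families on $\mathbb R^d$ that can transmit a value injectively with full-range noise, it holds exactly when the family is linear over a group, which need not be commutative (Theorem 5).
- For fixed smooth equations with regular noise, a counterfactual given full evidence is either a function of that evidence, or untestable at every positive continuous disturbance density (Theorem 7).

In the second and third results it makes no difference whether the equations are known.

The algebra has classical relatives. The absence of blind values is a version of the *term condition* of universal algebra. In the presence of a Mal'cev operation, that condition forces an algebra to be affine over a module (see [Freese & McKenzie, 1987]). In our setting disturbances cannot be manipulated, and this leaves room for noncommutative groups. The scalar result is also akin to the additive representation theorems of [Debreu, 1960] and [Aczél, 1966]. Our proofs do not use these results.

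## 2 Notation and Definitions

Variables take values in a standard Borel space $A$ with at least two points. A *mechanism* is a Borel map $f:A^k\times\Omega_f\to A$, where $k\ge1$ and $\Omega_f$ is a nonempty standard Borel space. It has $k$ slots for parents and one for a disturbance. It has *full range* if $f(x,\cdot)$ is onto $A$ for every $x\in A^k$. A *family* $\mathcal F$ is any set of mechanisms. A family is *continuous* if $A=\mathbb R^d$, each $\Omega_f$ is a Euclidean space, and each $f$ is continuous.

An $\mathcal F$-*model* has finitely many variables, arranged in an acyclic graph. A subset $\mathbf V=\{V_1,\dots,V_n\}$ is observed, and the rest are hidden. Each variable $W$ has its own disturbance $U_W$. A root satisfies $W=U_W$. Every other variable satisfies $W=f_W(\text{parents},U_W)$ for some $f_W\in\mathcal F$. The joint law $P(\mathbf U)$ of the disturbances is arbitrary. By the *equations* of a model we mean everything except $P(\mathbf U)$.

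Interventions $do(\mathbf x)$ and counterfactual variables $Y_{\mathbf x}$ have their usual meaning [Pearl, 2000], with $Y\in\mathbf V$ and $\mathbf X\subseteq\mathbf V$. We write $P_*$ for the collection of laws of $\mathbf V$ under all these interventions, including the empty one.

**Definition 1 (testable family)** *A family $\mathcal F$ is* testable *if any two $\mathcal F$-models with the same $P_*$ give the same joint law to every finite set of counterfactual variables. It is* weakly testable *if this holds whenever the two models also have the same equations. It is* totally untestable *if there are two $\mathcal F$-models with the same equations and the same $P_*$, and observed evidence $e$ of positive probability, such that some query $P(Y_x=y\mid e)$ is 1 in one model and 0 in the other.*

Let $p_i(\mathbf v,\mathbf u)$ be the value of $V_i$ when all other observed variables are set as in $\mathbf v$. We call $p_i$ the *reduced equation* of $V_i$. It depends only on the coordinates of $\mathbf v$ that precede $V_i$ in a topological order. The outcome of $do(\mathbf x)$ is the unique $\mathbf w$ that extends $\mathbf x$ and satisfies

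$$w_i=p_i(\mathbf w,\mathbf u)\quad\text{for all }V_i\notin\mathbf X. \tag{1}$$

We use one measurability fact without further comment. If $S$ and $T$ are Borel maps between standard Borel spaces and $T$ is constant on the fibers of $S$, then $T$ is a Borel function of $S$. This follows from Lusin's separation theorem [Kechris, 1995].

## 3 Channels and Blind Values

To reason about all models of a family at once, we need to describe what a hidden network can do between two variables.

**Definition 2 (channel)** *Take the equations of an $\mathcal F$-model, a root $X$, and another variable $Y$. The value of $Y$ is a function $p(x,\omega)$ of the value $x$ of $X$ and the list $\omega$ of all other disturbances. We call $p$ a* channel *of $\mathcal F$, $\omega$ a* unit*, and $p(\cdot,\omega)$ the* response *of that unit. The channel is* full *if $p(x,\cdot)$ is onto $A$ for every $x$.*

Each parent slot of a mechanism gives a *slot channel*, obtained by filling the other parent slots with distinct roots. Two channels can be placed in series, which gives the channel $(r\circ p)(x,(w,\omega))=r(p(x,w),\omega)$. If $r$ is full, so is $r\circ p$.

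**Definition 3 (blind value)** *A value $a\in A$ is* blind *if some channel has two units whose responses agree at $a$ but are different functions.*

Consider the chain $H=X+U_1$, $Y=H^2+U_2$. Each equation is monotone in its disturbance. But all units with $u_2=-(a+u_1)^2$ produce $Y=0$ at $X=a$, and their responses differ. So every value is blind. If instead $Y=H+U_2$, the responses are parallel lines and no value is blind. The family $\{f(x,u)=xu\}$ on $\mathbb R$ lies between these cases: its only blind value is 0.

In the last example the blind value is also absorbing. This is always so.

**Lemma 1** *Suppose $a$ is the only blind value. If $r$ is a channel and $r(x,w)=a$ for some $x\ne a$, then $r(x',w)=a$ for every $x'$.*

*Proof:* Let $\omega,\omega'$ be units of a channel $p$ that witness the blindness of $a$. Their responses agree at $a$ and nowhere else. The units $(w,\omega)$ and $(w,\omega')$ of $r\circ p$ agree at $x$. Since $x$ is not blind, they agree at every $x'$. This forces $r(x',w)=a$. □

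Our structure theorems use one of two conditions, each saying that a family can pass on an effect in the presence of noise.

**Definition 4** *A family is* nondegenerate *if it has full channels $p,r$ such that some response of $r\circ p$ is not constant. A* transmitter *is a full channel all of whose responses are injective.*

A family with a transmitter $t$ is nondegenerate, as $t\circ t$ shows. The mechanisms $x+u$ and $\tanh(x)+u$ are transmitters. Both conditions persist when a family is enlarged, so the other mechanisms may be deterministic, non-monotone, or driven by noise of any dimension.

**Lemma 2** *A nondegenerate family cannot have exactly one blind value.*

*Proof:* Let $a$ be the only blind value, let $p,r$ be full, and fix $x\ne a$. Choose $w_0$ with $p(x,w_0)=a$. By Lemma 1, the response of $w_0$ is constant. Given any unit $(w,\omega)$ of $r\circ p$, choose $\omega_0$ with $r(a,\omega_0)=r(p(x,w),\omega)$. The units $(w,\omega)$ and $(w_0,\omega_0)$ agree at $x$, so they have the same response. Hence every response of $r\circ p$ is constant. □

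## 4 Identification from Experiments

We give two identification procedures. The first uses the equations. It extends the familiar way of identifying $P(y_x,x')$ for binary $X$, in which the one case that cannot be seen is recovered by subtraction.

**Theorem 1** *A family with at most one blind value is weakly testable.*

*Proof:* Fix the equations. Let $a$ be the blind value, or a symbol outside $A$ if there is none. Call a tuple *clear* if none of its coordinates is $a$. Fix $b\in A\setminus\{a\}$ and put $N_i(\mathbf u)=p_i((b,\dots,b),\mathbf u)$.

As a function of any one coordinate of $\mathbf v$, the reduced equation $p_i$ is a channel whose units include the remaining coordinates. Changing the coordinates one at a time gives two facts about every clear $\mathbf v$.

(i) If $p_i(\mathbf v,\mathbf u)=p_i(\mathbf v,\mathbf u')$, then $p_i(\cdot,\mathbf u)=p_i(\cdot,\mathbf u')$. This holds because each change starts from a value that is not blind.

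(ii) $p_i(\mathbf v,\mathbf u)=a$ if and only if $N_i(\mathbf u)=a$. This follows from Lemma 1.

By (i) and (1), every counterfactual variable is a known function of $N=(N_1,\dots,N_n)$. It remains to find the law of $N$.

For $S\subseteq\{1,\dots,n\}$, set all observed variables outside $S$ to $b$, and let $\mathbf W$ be the outcome. Applying (ii) in topological order shows that $\mathbf W$ is clear exactly when $N_S$ is clear. On this event, (i) shows that $N_S$ is a known function of $\mathbf W$. So $P_*$ determines $P(N_S\in B)$ for every Borel set $B$ of clear tuples. For such $B$, inclusion–exclusion gives

$$P(N_S\in B,\ N_j=a\text{ for all }j\notin S)=\sum_{T\supseteq S}(-1)^{|T\setminus S|}\,P(N_S\in B,\ N_T\text{ is clear}).$$

Every term on the right is known, and the events on the left determine the law of $N$. □

The second procedure needs neither the equations nor the graph.

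**Definition 5 (group-linear family)** *A continuous family on $A=\mathbb R^d$ is* group-linear *if $A$, with its usual topology, has a topological group law under which every mechanism has the form*

$$f(x_1,\dots,x_k,u)=\alpha_f(x_1,\dots,x_k)\cdot n_f(u),$$

*where $\alpha_f:A^k\to A$ is a continuous homomorphism and $n_f:\Omega_f\to A$.*

Ordinary addition gives linear models. For another example, give $\mathbb R^2$ the group law

$$(s,t)\cdot(s',t')=(s+s',\ t+\exp(s)\,t'), \tag{2}$$

and take the mechanism $f(x,u)=x\cdot u$. No change of coordinates makes this mechanism linear. Changing the parent of a linear mechanism translates the output, and translations commute. Here the output undergoes left multiplications, which do not commute.

We write $\iota$ for the identity element of the group.

**Lemma 3** *Let $A$ be a topological group homeomorphic to $\mathbb R^d$, and let $\mu$ be a probability measure on $A$. If the left translate $g\mu$ equals $\mu$, then $g=\iota$.*

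*Proof:* Choose a compact $C$ with $\mu(C)>1/2$. If $g\mu=\mu$, then $gC$ meets $C$, so $g\in CC^{-1}$. The stabilizer of $\mu$ therefore has compact closure.

A locally Euclidean group is a Lie group [Montgomery & Zippin, 1955]. A connected Lie group is homeomorphic to $K\times\mathbb R^m$, where $K$ is a compact subgroup containing a conjugate of every compact subgroup [Iwasawa, 1949]. Here $K$ is a contractible closed manifold, so it is a point. □

**Theorem 2** *Every group-linear family is testable.*

*Proof:* Set all observed variables other than $V_i$ as in $\mathbf v$. We claim that every variable then equals a continuous homomorphism of $\mathbf v$, multiplied on the right by a function of $\mathbf u$. This holds for roots and for variables that have been set. If the tuple of parents of a variable is $\lambda(\mathbf v)\cdot L(\mathbf u)\in A^k$, the variable equals $\alpha_f(\lambda(\mathbf v))\cdot\alpha_f(L(\mathbf u))\,n_f(u)$. The claim follows by induction.

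Hence $p_i(\mathbf v,\mathbf u)=\lambda_i(\mathbf v)N_i(\mathbf u)$ with $\lambda_i$ a homomorphism. The following steps use only $P_*$ and the group law.

1. Set all other observed variables to $\iota$. The law of $V_i$ is the law $\mu_i$ of $N_i$.
2. Set them as in $\mathbf v$. The law of $V_i$ is $\lambda_i(\mathbf v)\mu_i$, which determines $\lambda_i(\mathbf v)$ by Lemma 3.
3. Obtain the joint law of $N$ from $P(\mathbf V)$, using $N_i=\lambda_i(\mathbf V)^{-1}V_i$.
4. Solve (1) in each world mentioned by the query. □

## 5 Completeness

We now show that these procedures cannot be improved. We first construct counterexamples from blind values, and then determine the structure of families without them. The counterexamples adapt the parity construction in Lemma 8 of [Shpitser & Pearl, 2007]. Since we cannot choose the mechanisms, we place the parity in the law of the disturbances.

**Theorem 3** *A family with two distinct blind values is totally untestable. Thus every family is either weakly testable or totally untestable, and it is weakly testable if and only if it has at most one blind value.*

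*Proof:* For $i=1,2$, let the units $\omega_i^0,\omega_i^1$ of a channel $q_i$ have different responses that agree at $a_i$, where $a_1\ne a_2$. In the models below, a bit $s_0$ selects the value of an observed root $X$, with $X=a_1$ if $s_0=0$ and $X=a_2$ otherwise. A bit $s_i$ selects the unit in $Y^i=q_i(X,\omega_i^{s_i})$. The two channels use disjoint sets of hidden variables.

*Case 1: one pair, say the first, agrees at both $a_1$ and $a_2$.* Use only the observed variables $X,Y^1$. Let $s_1$ be fair, with $s_0=s_1$ in one model and $s_0=1-s_1$ in the other. Without intervention, $Y^1$ is constant and $X$ has the same law in both models. Under any nonempty intervention, the outcome depends on at most one bit. So the models agree on $P_*$. If the two responses differ at $b$, then $P(Y^1_b=q_1(b,\omega_1^0)\mid X=a_1)$ is 1 in the first model and 0 in the second.

*Case 2: the first pair differs at $a_2$, and the second differs at $a_1$.* Observe $X,Y^1,Y^2$. Let $(s_0,s_1,s_2)$ be uniform on the triples of even parity in one model, and on those of odd parity in the other. In both models, any two bits are independent and fair.

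A nonempty intervention makes one bit irrelevant. Without intervention, $s_1$ is irrelevant when $s_0=0$, and $s_2$ is irrelevant when $s_0=1$. So the models agree on $P_*$. The evidence $X=a_1,\ Y^2=q_2(a_1,\omega_2^0)$ says exactly that $s_0=s_2=0$. Given this evidence, the event $Y^1_{a_2}=q_1(a_2,\omega_1^0)$ has probability 1 in the first model and 0 in the second.

The remaining assertions follow from Theorem 1. □

The two models differ only in how units are selected into treatment. They have the same equations, and the same joint law for all disturbances other than $U_X$.

For binary variables the criterion can be solved at once.

**Corollary 1** *A family on $\{0,1\}$ is weakly testable if and only if there is a single operation $\star\in\{\oplus,\wedge,\vee\}$ such that every mechanism has the form $x_{i_1}\star\dots\star x_{i_m}\star n(u)$, with $m\ge0$.*

*Proof:* Consider the responses of a slot channel. If no value is blind, they all lie in $\{0,1\}$ or all lie in $\{x,1-x\}$. Applying this to each slot gives the form with $\oplus$. If only 0 is blind, Lemma 1 excludes the response $1-x$, and the responses $x$ and $1$ cannot both occur. So the responses all lie in $\{0,1\}$ or all lie in $\{0,x\}$, which gives $\wedge$. The case where only 1 is blind is dual.

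Conversely, every channel of such a family is $N(\omega)$ or $x\star N(\omega)$, so at most one value is blind. □

On larger state spaces, the absence of blind values produces a group. Suppose no value is blind. For a full channel $p$ and values $x,x'$, the rule

$$\sigma^p_{x,x'}\big(p(x,\omega)\big)=p(x',\omega)$$

defines a permutation of $A$, with inverse $\sigma^p_{x',x}$. It sends a factual outcome to the counterfactual one. Let $\Gamma$ be the group generated by all these permutations, over all full channels.

**Lemma 4** *Suppose no value is blind. For each full channel $r$ there is a homomorphism $\rho_r:\Gamma\to\Gamma$ such that*

$$r(\gamma m,\omega)=\rho_r(\gamma)\,r(m,\omega)\quad\text{for all }\gamma,m,\omega. \tag{3}$$

*Every $\gamma\in\Gamma$ with a fixed point lies in the kernel of $\rho_r$.*

*Proof:* Since $r$ is full, at most one permutation satisfies (3) for a given $\gamma$. For a generator $\gamma=\sigma^p_{x,x'}$, the permutation $\sigma^{r\circ p}_{x,x'}$ satisfies (3), because every $m$ can be written as $p(x,w)$. Equation (3) is preserved by products and inverses, so $\rho_r$ is a well-defined homomorphism on $\Gamma$. If $\gamma m=m$, then $\rho_r(\gamma)$ fixes $r(m,\omega)$ for every $\omega$, and so it is the identity. □

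Intuitively, a hidden mediator may sit at any value $m$. The next mechanism must therefore treat a given displacement of the mediator in the same way everywhere. This already gives an additive form on any state space.

**Theorem 4** *Let $\mathcal F$ be a nondegenerate family of full-range mechanisms. Then $\mathcal F$ is weakly testable if and only if there is a group $G$ of permutations of $A$ such that every mechanism has the form*

$$f(x_1,\dots,x_k,u)=c_1(x_1)\cdots c_k(x_k)\,n(u).$$

*Here $n$ takes values in $A$, each $c_i$ maps $A$ to $G$, values of $c_i$ commute with values of $c_j$ for $i\ne j$, and $c_i(\gamma y)c_i(y)^{-1}$ does not depend on $y$ for any $\gamma\in G$.*

*Proof:* If $\mathcal F$ is weakly testable, no value is blind, by Theorem 3 and Lemma 2. Take $G=\Gamma$ and fix $o\in A$. Let $r_i$ be the $i$th slot channel of $f$, and put $c_i(x)=\sigma^{r_i}_{o,x}$ and $n=f(o,\dots,o,\cdot)$. Moving the slots away from $o$ one at a time gives the product form. Two slots can be moved in either order, and $n$ is onto, so their factors commute. By (3), $c_i(\gamma y)c_i(y)^{-1}=\rho_{r_i}(\gamma)$.

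Conversely, we show by induction that in a channel every variable other than the input has the form $C(x)N(\omega)$, with $C(x)\in G$. This holds for roots. Consider a variable with mechanism $f$, and let $G_i$ be the group generated by the values of $c_i$. The factor contributed by slot $i$ has the form $D_i(x)E_i(\omega)$, with both terms in $G_i$. This is immediate if the slot holds the input, and otherwise follows from the last condition on $c_i$. The groups $G_i$ commute with one another, so all the $D_i(x)$ can be moved to the left. This completes the induction. Hence no value is blind, and Theorem 1 applies. □

For continuous families we can say much more, and individual mechanisms no longer need full range. We use invariance of domain: a continuous injection from $\mathbb R^d$ to itself is an open map.

**Theorem 5** *Let $\mathcal F$ be a continuous family on $\mathbb R^d$ with a transmitter. If $\mathcal F$ is group-linear, it is testable. Otherwise it is totally untestable.*

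*Proof:* By Theorems 2 and 3 and Lemma 2, it suffices to show that $\mathcal F$ is group-linear when no value is blind. Let $t$ be a transmitter.

*The group law.* If $\gamma\in\Gamma$ has a fixed point, Lemma 4 gives $t(\gamma m,\omega)=t(m,\omega)$ for all $m$. Responses of $t$ are injective, so $\gamma$ is the identity. Each set $t(A,\omega)$ is open and lies in one orbit of $\Gamma$, and these sets cover $A$. Since $A$ is connected, there is only one orbit.

Thus $\gamma\mapsto\gamma(0)$ is a bijection from $\Gamma$ to $A$. Use it to make $A$ a group, on which $\Gamma$ acts by left multiplication. By (3),

$$t(x,\omega)=\beta(x)\cdot n(\omega),$$

where $\beta=\rho_t$ is an injective homomorphism and $n=t(\iota,\cdot)$ is continuous and onto. The cosets $\beta(A)y$ are the open sets $t(A,\omega)$, so there is only one coset, and $\beta$ is an automorphism. Each map $x\mapsto\beta(x)y$ is a continuous bijection, and hence a homeomorphism. It follows that $\beta$ and all right translations are homeomorphisms.

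*Continuity.* The space of units is a countable union of compact sets. By Baire's theorem, there is a compact set $K$ of units such that $n(K)$ contains a nonempty open set $O$. Let $x_j\to x$ in $A$ and $y_j\to y$ in $O$, and choose $\omega_j\in K$ with $n(\omega_j)=y_j$. Every subsequence has a further subsequence along which $\omega_j$ converges to some $\omega$. Then $n(\omega)=y$ and

$$\beta(x_j)y_j=t(x_j,\omega_j)\to t(x,\omega)=\beta(x)y.$$

So multiplication is continuous on $A\times O$. The identity $gy=(g(yz^{-1}))z$ extends continuity to $A\times Oz$ for every $z$, and hence to $A\times A$. The continuous bijection $(g,y)\mapsto(g,gy)$ of $\mathbb R^{2d}$ is a homeomorphism, so inversion is continuous too.

*The mechanisms.* Let $p$ be any channel. Since $t\circ p$ is full, (3) gives

$$\beta(p(x,\omega))=\rho_{t\circ p}(x)\,\beta(p(\iota,\omega)).$$

Therefore $p(x,\omega)=\alpha(x)\,p(\iota,\omega)$, where $\alpha=\beta^{-1}\circ\rho_{t\circ p}$ is a homomorphism. Applying this to each slot channel of a mechanism $f$ yields

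$$f(x_1,\dots,x_k,u)=\alpha_1(x_1)\cdots\alpha_k(x_k)\,f(\iota,\dots,\iota,u).$$

The slots can be treated in any order, so the images of different $\alpha_i$ commute. Their product is therefore a homomorphism on $A^k$. It is continuous because it equals $f(x,u)f(\iota,\dots,\iota,u)^{-1}$. □

**Corollary 2** *Let $\mathcal F$ be a weakly testable continuous family on $\mathbb R^d$.*

*(a) If $\mathcal F$ contains $x+u$, then every mechanism has the form $\sum_iB_ix_i+n(u)$, with matrices $B_i$.*

*(b) If $\mathcal F$ has a transmitter and a mechanism that is injective in each of two parent slots, then the same holds after one homeomorphic change of coordinates.*

*Proof:* In (a), $\Gamma$ contains all translations, and only its identity has a fixed point. So $\Gamma$ is the translation group, and the group law is addition. In (b), two of the maps $\alpha_i$ are continuous and injective. Their images are open subgroups, hence all of $A$. These images commute, so $A$ is an abelian Lie group homeomorphic to $\mathbb R^d$. It is therefore isomorphic to $(\mathbb R^d,+)$. □

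On the line, the transmitter need not be assumed.

**Theorem 6** *Let $\mathcal F$ be a nondegenerate continuous family on $\mathbb R$. If there is a homeomorphism $\varphi$ of $\mathbb R$ such that every $f\in\mathcal F$ satisfies*

$$\varphi\big(f(x_1,\dots,x_k,u)\big)=\sum_i b_{f,i}\,\varphi(x_i)+n_f(u)$$

*for some constants $b_{f,i}$ and function $n_f$, then $\mathcal F$ is testable. Otherwise it is totally untestable.*

*Proof:* Every Lie group homeomorphic to $\mathbb R$ is isomorphic to $(\mathbb R,+)$, so the displayed condition says that $\mathcal F$ is group-linear. As before, we may assume that no value is blind. Let $p,r$ witness nondegeneracy. By Theorem 5, it suffices to show that $r$ is a transmitter.

Write $\rho=\rho_r$. It is nontrivial, because some response of $r\circ p$ is not constant. Distinct responses of a channel never meet, so by continuity they keep their order. Hence every element of $\Gamma$ is an increasing bijection of $\mathbb R$, and so a homeomorphism.

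*$\Gamma$ is transitive.* No point is fixed by all of $\Gamma$, for then $\rho$ would be trivial by Lemma 4. So each $y$ is moved by some generator $\sigma^q_{x,x'}$. Writing $y=q(x,w)$, we see that its orbit contains $q(\mathbb R,w)$, an interval of positive length. An orbit with an interior point is open. By connectedness, there is only one orbit.

*$\rho$ is injective.* Suppose its kernel contains some $\nu$ other than the identity. Then $r(\nu m,\cdot)=r(m,\cdot)$ for all $m$. We show that $r(m,\cdot)$ does not depend on $m$, which contradicts the nontriviality of $\rho$.

First suppose $\nu$ has a fixed point. Let $I$ be a maximal open interval of points moved by $\nu$, and let $z$ be a finite endpoint of $I$. Every $m\in I$ converges to $z$ under iteration of $\nu$ or of $\nu^{-1}$, so $r(m,\cdot)=r(z,\cdot)$. By (3), the map $m\mapsto r(m,\cdot)$ is constant on each interval $\gamma I$. These intervals cover $\mathbb R$, so the map is constant.

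Now suppose $\nu$ has no fixed point. Let $J$ be the closed interval with endpoints $0$ and $\nu(0)$. Its images under the integer powers of $\nu$ cover $\mathbb R$, so $r(\mathbb R,\omega)=r(J,\omega)$ is compact. By (3) and transitivity, this set is an orbit of $\rho(\Gamma)$. Increasing maps that preserve it fix its maximum, so it is a single point. Again $r$ does not depend on $m$.

*Conclusion.* By Lemma 4 and the injectivity of $\rho$, only the identity of $\Gamma$ has a fixed point. Suppose $r(m',\omega)=r(m,\omega)$, and write $m'=\gamma m$. Then $\rho(\gamma)$ has a fixed point, so it is the identity. Hence $\gamma$ is the identity and $m'=m$. □

Nondegeneracy cannot be omitted. The family $\{xu\}$ is weakly testable by Theorem 1. It is not linear on any scale of $\mathbb R$, since its output depends on $u$ at $x=1$ but not at $x=0$.

## 6 Restricted Disturbances

The counterexamples of Theorem 3 use discrete, dependent disturbances. We now examine what happens when either feature is excluded, beginning with discreteness.

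Call a set of equations *regular* if all variables and disturbances are Euclidean, each $f_W$ is $C^\infty$, and each map $u\mapsto f_W(\text{parents},u)$ is onto, has a surjective derivative everywhere, and has connected fibers. Smooth additive-noise equations are regular. So are smooth equations that are diffeomorphisms in their disturbances.

**Theorem 7** *Fix regular equations and a counterfactual variable $Y_{\mathbf x}$. Exactly one of the following holds.*

*(a) $Y_{\mathbf x}$ is a function of $\mathbf V$.*

*(b) For every positive continuous density $\pi$ of $\mathbf U$, there is another positive density with the same $P_*$ and a different law of $(\mathbf V,Y_{\mathbf x})$. It can be chosen to differ from $\pi$ by an arbitrarily small smooth function of compact support.*

*Proof:* Clearly (a) excludes (b). Assume (a) fails.

The map from $\mathbf u$ to the values of all variables is onto. Its Jacobian is block triangular with surjective diagonal blocks, so the map is an open submersion. Its fibers are products of connected sets, so preimages of connected sets are connected. It follows that $\mathbf V$, as a map from disturbances to some $\mathbb R^r$, is a submersion with connected fibers.

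Some real coordinate $Q$ of $Y_{\mathbf x}$ is not constant on one of these fibers. Hence $T=(\mathbf V,Q)$ is a submersion into $\mathbb R^{r+1}$ on a nonempty open set $B$. After shrinking $B$, choose for each observed $V_i$ a real coordinate $z_i$ of its own disturbance with $\partial V_i/\partial z_i\ne0$ on $B$. Put $E=\partial_{z_1}\cdots\partial_{z_n}$.

We will construct a differential operator that annihilates all functions of $\mathbf V$, but not all functions of $T$. The method is a count of Taylor coefficients, as in the theory of underdetermined differential equations [Gromov, 1986]. Let $J_{\mathbf u}g$ be the vector of partial derivatives of $g$ at $\mathbf u$ of order at most $L$. For $\mathbf u\in B$, define the vector spaces

$$\mathcal A(\mathbf u)=\{J_{\mathbf u}E(\psi\circ\mathbf V):\psi\text{ smooth}\},\qquad \mathcal B(\mathbf u)=\{J_{\mathbf u}E(\phi\circ T):\phi\text{ a polynomial}\}.$$

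Only derivatives of $\psi$ up to order $L+n$ matter. So $\mathcal A(\mathbf u)$ is spanned by the vectors that come from monomials of degree at most $L+n$, and

$$\dim\mathcal A(\mathbf u)\le\binom{L+n+r}{r}.$$

To bound $\dim\mathcal B(\mathbf u)$, let $\ell$ be the derivative of $T$ at $\mathbf u$, and let $b_i=\partial T/\partial z_i(\mathbf u)\ne0$. Take $\phi(\cdot)=\phi_0(\cdot-T(\mathbf u))$, with $\phi_0$ homogeneous of degree $j+n$. The Taylor expansion of $E(\phi\circ T)$ at $\mathbf u$ has no terms of degree below $j$. Its term of degree $j$ is $(\partial_{b_1}\cdots\partial_{b_n}\phi_0)\circ\ell$.

Differentiation along a nonzero vector maps the homogeneous polynomials of each positive degree onto those of the degree below. So every homogeneous polynomial of degree $j$ in $r+1$ variables, composed with $\ell$, occurs as such a term. Since $\ell$ is onto, summing over $j\le L$ gives

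$$\dim\mathcal B(\mathbf u)\ge\binom{L+r+1}{r+1}.$$

Fix $L$ so large that this exceeds the previous bound. Choose $\mathbf u_0\in B$ where $\dim\mathcal A$ is largest. Near $\mathbf u_0$ this dimension is constant, so orthogonal projection onto $\mathcal A(\mathbf u)^\perp$ depends smoothly on $\mathbf u$. Choose $\phi$ with $J_{\mathbf u_0}E(\phi\circ T)\notin\mathcal A(\mathbf u_0)$. Let $c(\mathbf u)$ be the projection of $J_{\mathbf u}E(\phi\circ T)$ onto $\mathcal A(\mathbf u)^\perp$, and put $D=\sum_{|\kappa|\le L}c_\kappa\partial^\kappa$. Near $\mathbf u_0$,

$$DE(\psi\circ\mathbf V)=0\ \text{ for all smooth }\psi,\qquad DE(\phi\circ T)=|c|^2>0.$$

Let $\chi\ge0$ be a nonzero smooth function with compact support in this neighborhood, and define

$$h=(-1)^nE\sum_{|\kappa|\le L}(-1)^{|\kappa|}\partial^\kappa(c_\kappa\chi).$$

Integration by parts gives $\int h\,\psi(\mathbf V)\,d\mathbf u=0$ for every smooth $\psi$, including $\psi=1$. It also gives $\int h\,\phi(T)\,d\mathbf u>0$. So for small $\varepsilon>0$, the function $\pi+\varepsilon h$ is a positive density with the same law of $\mathbf V$ and a different law of $T$.

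Finally, $h$ is the $z_i$-derivative of a compactly supported function, so $\int h\,dz_i=0$ for each $i$. Under any intervention that sets $V_i$, the outcome does not depend on $z_i$. Its law is therefore unchanged. The two densities have the same $P_*$. □

If a family of regular mechanisms falls on the negative side of Theorem 5 or 6, some channel has a blind value. Observing only the input and output of that channel puts us in case (b). Requiring smooth positive densities thus rescues no such family.

Theorem 7 is also a converse to the work on bijective mechanisms, which assumes that observations determine counterfactual outcomes. For regular equations with unrestricted confounding, that assumption is necessary.

Now consider independent disturbances. We do not classify all families in this setting. We can show, however, that the linear family still admits no mechanism that is nonlinear in its parents.

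**Theorem 8** *Let $\mathcal F$ be a continuous family on $\mathbb R$. Suppose it contains all mechanisms $\sum_ib_ix_i+u$, and a mechanism $f$ such that $f(\cdot,u_0)$ is not affine for some $u_0$. Then there are two $\mathcal F$-models with mutually independent, possibly constant, disturbances that agree on $P_*$ and give some counterfactual the probabilities 0 and 1.*

*Proof:* With constant disturbances, hidden variables can compute affine maps and the restriction $g$ of $f(\cdot,u_0)$ to a line on which it is not affine. If $g$ is a polynomial, finite differences give the square function, and composition then gives all polynomials. If $g$ is not a polynomial, linear combinations of the functions $g(w\cdot x+b)$ are uniformly dense among continuous functions on any compact set [Leshno et al., 1993]. In either case, every function on a finite subset of $\mathbb R^2$ can be computed exactly.

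Choose a network computing $R(x,h)$ with $R(0,h)=R(1,h)=0$ and $R(2,h)=h$ for $h\in\{0,1\}$. Let $H$ be a hidden fair bit, and let $Y=R(X,H)$. Take $X=H$ in one model and $X=1-H$ in the other. In both, $X$ is fair, $Y=0$ without intervention, and $Y_x=R(x,H)$. So they agree on $P_*$. But $P(Y_2=0\mid X=0)$ is 1 in the first model and 0 in the second. □

## 7 Conclusions

[Dawid, 2000] objected that counterfactual conclusions can rest on modeling choices that no experiment can check. In reply, Shpitser and Pearl pointed to linearity as a piece of scientific knowledge that makes every counterfactual testable, and asked how far it could be weakened.

If the guarantee must cover hidden mediators and arbitrary confounding, it can hardly be weakened at all. For nondegenerate continuous families of real mechanisms, only the scale of measurement is free. For continuous vector families with a transmitter, the only further freedom is a noncommutative group law such as (2). In particular, the continuous additive-noise, post-nonlinear, location-scale and monotone families are all totally untestable, since each contains both $x+u$ and $x^2+u$.

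This does not conflict with the identification theorems for those families. It shows that their hypotheses must be justified for the reduced equations between measured variables, and cannot simply be inherited from the mechanisms in between. Particular queries may also remain testable in particular diagrams. Two problems remain open: classifying the testable families when disturbances are independent, and determining which queries a given nonlinear family makes testable in a given diagram.

## References

Aczél, J. 1966. *Lectures on Functional Equations and Their Applications.* Academic Press.

Braun, M.; Daoud, A.; and Peña, J. M. 2026. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.

Cai, R.; Qiao, J.; Zhang, K.; Zhang, Z.; and Hao, Z. 2019. Causal discovery with cascade nonlinear additive noise models. In *IJCAI*.

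Chen, Y., and Du, D. 2025. Exogenous isomorphism for counterfactual identifiability. arXiv:2505.02212.

Correa, J. D.; Lee, S.; and Bareinboim, E. 2021. Nested counterfactual identification from arbitrary surrogate experiments. arXiv:2107.03190.

Dawid, A. P. 2000. Causal inference without counterfactuals. *Journal of the American Statistical Association* 95.

Debreu, G. 1960. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences, 1959.* Stanford University Press.

Freese, R., and McKenzie, R. 1987. *Commutator Theory for Congruence Modular Varieties.* Cambridge University Press.

Gromov, M. 1986. *Partial Differential Relations.* Springer.

Iwasawa, K. 1949. On some types of topological groups. *Annals of Mathematics* 50.

Kechris, A. S. 1995. *Classical Descriptive Set Theory.* Springer.

Leshno, M.; Lin, V. Ya.; Pinkus, A.; and Schocken, S. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.

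Matzkin, R. L. 2003. Nonparametric estimation of nonadditive random functions. *Econometrica* 71.

Melnychuk, V.; Frauen, D.; and Feuerriegel, S. 2023. Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. arXiv:2306.01424.

Montgomery, D., and Zippin, L. 1955. *Topological Transformation Groups.* Interscience.

Nasr-Esfahany, A.; Alizadeh, M.; and Shah, D. 2023. Counterfactual identifiability of bijective causal models. In *ICML*. arXiv:2302.02228.

Nasr-Esfahany, A., and Kiciman, E. 2023. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031.

Pearl, J. 2000. *Causality: Models, Reasoning, and Inference.* Cambridge University Press.

Ribeiro, F. De Sousa; Santhirasekaram, A.; and Glocker, B. 2025. Counterfactual identifiability via dynamic optimal transport. arXiv:2510.08294.

Shpitser, I., and Pearl, J. 2007. What counterfactuals can be tested. In *UAI*. arXiv:1206.5294.

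Tan, P.; Chen, J.; and Du, D. 2026. Counterfactual identifiability beyond global monotonicity: Non-monotone triangular structural causal models. arXiv:2605.04413.
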